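# Instance-Optimal Reward Labeling for Reinforcement Learning under Limited Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward selection asks which transitions of a reward-free dataset should be labeled. The best choice depends on the optimal policy, which is unknown when the choice is made. We determine what this ignorance costs. Our benchmark is a competitor designed with full knowledge of the true reward, which must only remain correct for the other rewards in a dilate of the reward model.

We introduce *Successor-sHAPed Experimental design* (SHAPE), which chooses its labels jointly with a surrogate for the optimal successor features. For every finite MDP with horizon $H$, every symmetric convex reward model and every bounded reward, SHAPE finds a policy that is near-optimal from all states. It uses $\widetilde O(H^2)$ times as many labels as any equally accurate competitor, and $\widetilde O(1)$ times as many as any competitor that is $H$ times more accurate. Neither ratio involves dimension, coverage or the number of policies. For linear models the rule runs in polynomial time. We prove that the trade-off is optimal up to logarithms, and that for a single start distribution the optimal ratio is instead $\widetilde\Theta(d)$ for $d$-dimensional linear rewards.

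## 1 Introduction

In reinforcement learning under limited feedback, transitions are plentiful and reward labels are expensive (Chaudhari et al., 2025). The learner chooses what to label, estimates the reward, and plans. Which labels are useful depends on which policies are good, and that is what the labels are supposed to reveal.

Zhang, Chaudhari and Castro da Silva (2026) make this circularity explicit. They bound suboptimality by the reward uncertainty under the optimal occupancy. Their rule, SURE, replaces that occupancy by a surrogate built from the current policy's successor features. SURE performs well empirically, but their rate concerns a fixed reference measure and depends on its coverage and rank. It does not say whether any rule can approach the best selection for the problem at hand.

An unrestricted oracle is too strong a benchmark, since it can signal the optimal action by labeling only that action. We therefore let the competitor know the true reward but require it to *certify* its answer: it must stay correct if the reward is different. We show that every such competitor must measure certain differences of optimal successor features. We then show how to find an equally useful set of measurements without knowing those features.

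Our contributions are:

1. A finite-sample condition on the labels of every correct strategy, which identifies the rewards that matter (Proposition 1).
2. A selection rule that competes with every correct strategy on every instance (Theorem 1). Its design problem has a hidden convexity for linear models (Proposition 2).
3. Matching lower bounds on the competitive ratio (Theorem 2), and a proof that the best fixed selection is NP-hard to approximate (Theorem 3).

## 2 Related Work

**Active reward acquisition.** Lindner et al. (2021) choose queries that distinguish plausibly optimal policies. Kong and Yang (2022) and Zhan et al. (2023) give feedback bounds that are polynomial in a dimension of the reward class. These works do not compare with the best strategy for each instance.

**Instance-dependent pure exploration.** With linear rewards, our problem is a transductive linear bandit whose items are policies. Fiez et al. (2019) lose the logarithm of the number of items, here $|\mathcal S|\log|\mathcal A|$, and enumerate them. Such a loss is unavoidable for general combinatorial families (Chen et al., 2017). Katz-Samuels et al. (2020) replace it by a Gaussian width and give efficient algorithms for coordinate measurements. Maiti et al. (2026) show that a Gaussian width governs minimax fixed designs. Degenne and Koolen (2019) obtain optimality as the failure probability tends to zero.

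Our phases follow Fiez et al. and Katz-Samuels et al. For exact identification with an unconstrained linear model, a label bound like ours can be derived from the latter work and identity (1) below. Reduction to neighboring alternatives also appears in Maynard-Zhang et al. (2026). What is new here is the sharp ratio at positive accuracy, the treatment of arbitrary symmetric convex models, and the efficient design problem.

**Instance-dependent RL.** Tirinzoni et al. (2022) are nearly instance-optimal for deterministic tabular MDPs. Wagenmaker and Jamieson (2022) treat linear MDPs by enumerating policies. Both explore online, whereas we select labels given a transition model.

## 3 Problem Formulation and Preliminaries

**Preliminaries.** Let $(\mathcal S,\mathcal A,p,\gamma)$ be a finite MDP, with $\mathcal Z=\mathcal S\times\mathcal A$ and $H=1/(1-\gamma)$. The dynamics are known, and Corollary 1 treats estimated dynamics. The letter $C$ denotes absolute constants.

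The discounted occupancies of all policies from a start distribution $\xi$ form the polytope $\mathcal O_\xi$ of vectors $\mu\ge0$ satisfying the flow equations
$$\sum_a\mu(s,a)=\xi(s)+\gamma\sum_zp(s\mid z)\mu(z).$$
Each has mass $H$ and return $\langle\mu,r\rangle$.

Fix a policy $\pi^\star$ that is optimal for $r$ from every state. Write $\psi^\star(\xi)$ and $\psi^\star(s)$ for its occupancies from $\xi$ and $s$. Write $\psi^\star(s,a)$ for the occupancy of taking $a$ in $s$ and then following $\pi^\star$. These vectors form its successor representation (Dayan, 1993). With $\Delta(s,a)=V^\star(s)-Q^\star(s,a)$, the performance-difference identity (Kakade and Langford, 2002) reads
$$D(\mu):=V^\star(\xi)-\langle\mu,r\rangle=\langle\mu,\Delta\rangle\qquad(\mu\in\mathcal O_\xi).\tag{1}$$

A policy is *$\varepsilon$-optimal* if it loses at most $\varepsilon$ from each distribution in a set $\Xi$. In the *all-states* objective, $\Xi$ consists of all point masses, so the policy must recover from any deviation. In the *single-start* objective, $\Xi=\{\eta\}$. Let $\mathcal O=\bigcup_{\xi\in\Xi}\mathcal O_\xi$.

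### 3.1 Reward Selection

The dataset supplies a pool $\mathcal X\subseteq\mathcal Z$. Labeling $x\in\mathcal X$ returns $r(x)$ plus independent standard Gaussian noise, and labels may be repeated. A *strategy* labels adaptively, stops, and returns a policy.

**Definition 1 (Correctness).** A strategy is *$(\varepsilon,\delta)$-correct* on a set of rewards if, for each reward in the set, it stops almost surely and returns an $\varepsilon$-optimal policy with probability at least $1-\delta$.

A correct strategy may be tuned to be as cheap as possible on one particular reward.

### 3.2 Reward Models and Uncertainty

A *reward model* is a closed convex set $\mathcal R=-\mathcal R\subseteq\mathbb R^{\mathcal Z}$, with support function $h_{\mathcal R}(v)=\sup_{f\in\mathcal R}\langle v,f\rangle$. Examples include kernel balls, Lipschitz balls and the set of all rewards bounded by one.

**Definition 2 (Uncertainty).** For an allocation $\nu\in[0,\infty)^{\mathcal X}$ and $v\in\mathbb R^{\mathcal Z}$,
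$$\sigma_\nu(v)=\sup\Big\{\langle v,f\rangle:\ f\in\mathcal R,\ \sum_x\nu_xf(x)^2\le1\Big\}.$$

A *linear model* is $\mathcal R=\{\Phi\theta:\lambda\|\theta\|_2^2\le1\}$, where $\lambda\ge0$ and $\Phi$ has rows $\phi(z)\in\mathbb R^d$ and rank $d$. If $\lambda=0$, we assume that the pool's features span $\mathbb R^d$. Whenever $\Lambda_\nu=\lambda I+\sum_x\nu_x\phi(x)\phi(x)^\top$ is invertible,
$$\|\Phi^\top v\|_{\Lambda_\nu^{-1}}\le\sigma_\nu(v)\le\sqrt2\,\|\Phi^\top v\|_{\Lambda_\nu^{-1}}.\tag{2}$$
Thus $\sigma_\nu$ extends the ridge uncertainty used by SURE.

## 4 Successor-Shaped Experimental Design

### 4.1 From a Lower Bound to an Acquisition Objective

**Proposition 1 (What every correct strategy measures).** Let $r\in\mathcal R$, $\kappa>0$, $\varepsilon'\ge0$ and $0<\delta\le1/8$. Suppose a strategy is $(\varepsilon',\delta)$-correct on $(1+\kappa)\mathcal R$ and uses $B<\infty$ labels in expectation on $r$. Then some allocation $\nu^\circ$ with $\|\nu^\circ\|_1\le3\kappa^2B/\log(1/\delta)$ satisfies
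$$\sigma_{\nu^\circ}\big(\mu-\psi^\star(\xi)\big)\le\frac{D(\mu)+2\varepsilon'}{\kappa}\qquad(\xi\in\Xi,\ \mu\in\mathcal O_\xi).\tag{3}$$
In particular, for the all-states objective,
$$\sigma_{\nu^\circ}\big(\psi^\star(s,a)-\psi^\star(s)\big)\le\frac{\Delta(s,a)+2\varepsilon'}{\kappa}\qquad\text{for all }(s,a).\tag{4}$$

The proof is in Appendix B.1. By (4), the quantity to control is the uncertainty of a *difference* of successor features, relative to the action gap. Rewards that are collected whichever action is taken cancel, however often the optimal policy visits them.

### 4.2 Surrogate Successor Features

Condition (4) involves the unknown $\psi^\star$. We replace it by a free variable $\Psi:\mathcal S\to\mathbb R^{\mathcal Z}$ and define
$$\ell_\Psi(s,a)=e_{(s,a)}+\gamma\sum_{s'}p(s'\mid s,a)\Psi(s')-\Psi(s),$$
where $e_z$ is a standard basis vector. Taking $\Psi=\psi^\star$ recovers the vectors in (4). For any $\Psi$, the flow equations give
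$$\sum_z\mu(z)\ell_\Psi(z)=\mu-\sum_s\xi(s)\Psi(s)\qquad(\mu\in\mathcal O_\xi).\tag{5}$$
Hence $r_\Psi(z)=\langle\ell_\Psi(z),r\rangle$ has the same return differences as $r$. This is potential-based shaping (Ng et al., 1999) with a potential that is linear in the unknown reward, as in adjustable robust optimization (Ben-Tal et al., 2004). Every $\Psi$ is valid, so we choose the one whose shaped reward is cheapest to learn.

SHAPE keeps gap estimates $\hat\Delta\ge0$ and an accuracy level $g$. In each phase it approximately minimizes $\|\nu\|_1$ over $(\nu,\Psi)$ subject to
$$\sum_z\mu(z)\,\sigma_\nu(\ell_\Psi(z))\le\frac{\langle\mu,\hat\Delta\rangle+g}{48}\qquad\text{for all }\mu\in\mathcal O,\tag{6}$$
with $0\cdot\infty=0$. It then labels according to $\nu$, estimates $r_\Psi$, plans, and halves $g$. Appendix A gives the procedure.

Call a pair *admissible* if it satisfies (6) and $\|\nu\|_1\le1+4\tau$. Here $\tau$ is the infimal cost when the right side of (6) is halved. Constraint (6) is not jointly convex in $(\nu,\Psi)$, but for linear models, eliminating $\Psi$ restores convexity.

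**Proposition 2 (Hidden convexity).** For a linear model, the function
$$F(\nu)=\inf_\Psi\max_{\mu\in\mathcal O}\Big[\sum_z\mu(z)\|\Phi^\top\ell_\Psi(z)\|_{\Lambda_\nu^{-1}}-\frac{\langle\mu,\hat\Delta\rangle+g}{80}\Big]$$
is convex on $(0,\infty)^{\mathcal X}$. If $\tau<\infty$, an admissible pair can be computed in time polynomial in the input size and $\log(2+\tau)$.

The proof is in Appendix B.2.

### 4.3 Instance Optimality

For $0<\varepsilon\le H$ and $0<\delta\le1/8$, let
$$K=\lceil\log_2(2H/\varepsilon)\rceil,\qquad L=\lceil7\log(2K|\mathcal Z|/\delta)\rceil.$$

**Theorem 1 (Instance optimality).** Let $r\in\mathcal R$ with $\|r\|_\infty\le1$, and let $\varepsilon'\ge0$. Suppose some strategy is $(\varepsilon',\delta)$-correct on $(1+\kappa)\mathcal R$ and uses $B<\infty$ labels in expectation on $r$. Then, with probability at least $1-\delta$, SHAPE returns an $\varepsilon$-optimal policy using at most
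$$CKL\Big(1+\frac{\kappa^2B}{\log(1/\delta)}\Big)$$
labels, in each of the following cases.

| Case | Objective | Model | $\kappa$ is at least | Polynomial time |
|---|---|---|---|---|
| (a) | all states | any | $384(1+H\varepsilon'/\varepsilon)$ | for linear models |
| (b) | all states | any | $384H(1+\varepsilon'/\varepsilon)$ | for bounded $\mathcal R$ with efficiently computable $h_{\mathcal R}$ |
| (c) | single start | linear | $C(1+\varepsilon'/\varepsilon)\sqrt{d\log(2\lvert\mathcal Z\rvert)}$ | always |

Case (b) uses the simpler design problem (7) of Appendix A. SHAPE is not given $B$, $\kappa$ or $\varepsilon'$.

The proof is in Appendix B.4. Three consequences are worth noting.

- If $\delta\le1/(K|\mathcal Z|)$, the bound is $O\big(K(\kappa^2B+\log(1/\delta))\big)$, which does not involve the size of the MDP.
- In case (a), the ratio is $\widetilde O(H^2)$ for $\varepsilon'=\varepsilon$ and $\widetilde O(1)$ for $\varepsilon'\le\varepsilon/H$. The latter includes every strategy that identifies an exactly optimal policy.
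- If $\mathcal R$ is a subspace, then $(1+\kappa)\mathcal R=\mathcal R$, so the dilation disappears.

**Corollary 1 (Offline dynamics).** Let $\hat p$ be a model fitted to the reward-free data. Suppose that values under $p$ and $\hat p$ differ by at most $\Gamma_{\rm off}\le\varepsilon/(3072H)$, for all policies, states and rewards in $\mathcal R$. Run SHAPE on $\hat p$. Then case (a) holds with the threshold for $\kappa$ doubled, against competitors that know $p$, and the output is $(\varepsilon+2\Gamma_{\rm off})$-optimal under $p$.

## 5 Limits of Reward Selection

Two questions remain. (**Q1**) Can the factors in Theorem 1 be improved? (**Q2**) Can an efficient rule match, at equal accuracy, a competitor that knows nothing about the reward?

### 5.1 The Competitive Ratio Is Optimal

Here $\widetilde O$ hides powers of $\log\big(nH/(\delta\min\{\varepsilon',1\})\big)$.

**Theorem 2 (Lower bounds).** Let $n\ge2$, $0<\varepsilon\le H/8$ and $\varepsilon'>0$. There is an MDP with $n$ states and a uniform start distribution, a subspace of rewards of dimension $d=n$, and a finite family of rewards in that subspace, each bounded by one, with the following properties.

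Suppose that on each reward in the family, with probability at least $7/8$, a strategy returns a single-start $\varepsilon$-optimal policy within $T$ labels. Then $T\ge nH^2/(256\varepsilon^2)$.

Yet each reward in the family has $(\varepsilon',\delta)$-correct competitors with these expected costs on it:

1. $\widetilde O((n+H^2)/\varepsilon'^2)$, for all states on the whole subspace, if $\varepsilon'\le1$.
2. $\widetilde O(n+H^2/\varepsilon'^2)$, for the single start on the whole subspace, if $\varepsilon'\le H$.
3. $\widetilde O(H+H^2/\varepsilon'^2)$, for all states on the rewards of the subspace bounded by $\varepsilon'/2$, if $\varepsilon'\ge2$.

The proof is in Appendix C.1. Part 1 with $n=\lceil2H^2\rceil$ shows that the ratio $(H\varepsilon'/\varepsilon)^2$ is necessary up to logarithms. Part 2 with $\varepsilon=\varepsilon'=H/(8\sqrt n)$ does the same for the ratio $d$.

Part 3 with $\varepsilon=H/8$ shows that the dilation in case (a) has the right order. If a bounded model is dilated only by $H\varepsilon'/(16\varepsilon)$, the ratio can be nearly linear in the number of states.

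### 5.2 The Best Fixed Selection Is Hard to Approximate

**Theorem 3 (Hardness).** Consider the all-states objective with $\mathcal X=\mathcal Z$, and let $\mathcal R$ consist of all $[-1,1]$-valued rewards that depend only on the state. Fix a rational $\gamma\in[1/2,1)$ and $\alpha\in(0,1/2)$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time strategy has the following property.

Whenever an $n$-state MDP admits a $(4,1/10)$-correct strategy with at most $n^\alpha$ labels fixed in advance, the polynomial-time strategy is $(H/4,1/10)$-correct with at most $n^{1-\alpha}$ labels.

The proof is in Appendix C.2. So an efficient rule must lose a factor of order $H$ in accuracy against such competitors, even with a polynomially larger budget.

## 6 Discussion and Conclusion

The cost of selecting rewards without knowing the optimal policy depends on the objective. If the policy must recover from every state, the cost is $\widetilde\Theta(H^2)$ at equal accuracy and logarithmic against exact identification. If only one start distribution matters, checking a known answer can be nearly $d$ times cheaper than finding it. These results support the use of successor features in SURE and suggest two changes: measure the uncertainty of their differences relative to action gaps, and optimize the surrogate together with the labels.

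## A SHAPE Algorithm

The set $\{f:\sum_x\nu_xf(x)^2\le1\}$ contains $0$ in its interior. So the support function of its intersection with $\mathcal R$ is the attained infimal convolution of the two support functions (Rockafellar, 1970, Corollary 16.4.1). Hence, if $\sigma_\nu(v)<\infty$, there are *weights* $w$, supported where $\nu>0$, with
$$h_{\mathcal R}(v-w)\le\sigma_\nu(v),\qquad\sum_xw(x)^2/\nu_x\le\sigma_\nu(v)^2.$$
For a linear model, $w(x)=\nu_x\phi(x)^\top\Lambda_\nu^{-1}\Phi^\top v$ has both properties. This bias–variance split follows Donoho (1994). As in Camilleri et al. (2021), random sampling and a robust mean avoid the cost of rounding $\nu$.

**Algorithm 1 (SHAPE).** Set $\hat\Delta=0$ and $g=2H$. Repeat $K$ times:

1. Find an admissible pair $(\nu,\Psi)$.
2. Collect $L$ independent batches, each giving a vector $Y$. If $\nu_x\ge1$, then $Y_x$ is the mean of $\lceil\nu_x\rceil$ labels of $x$. If $\nu_x<1$, label $x$ once with probability $\nu_x$ and let $Y_x$ be the label divided by $\nu_x$. All other entries are zero.
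3. For each $z$, take weights $w_z$ for $\ell_\Psi(z)$, and let $\hat r(z)$ be the median of $\langle w_z,Y\rangle$ over the batches. If $\sigma_\nu(\ell_\Psi(z))=\infty$, set $\hat r(z)=0$.
4. Solve the MDP with reward $\hat r$. Replace $\hat\Delta$ by its action gaps, and halve $g$.

Return an optimal policy for the last $\hat r$.

In case (b), put $b(z)=(\hat\Delta(z)+g)/(96H)$. Step 1 instead minimizes $\|\nu\|_1$ over $(\nu,\Psi,(w_z))$ subject to
$$h_{\mathcal R}(\ell_\Psi(z)-w_z)\le b(z),\qquad\sum_x\frac{w_z(x)^2}{\nu_x}\le b(z)^2,\qquad\|\Psi(s)\|_1\le2H,\tag{7}$$
and Step 3 uses these weights. This program is jointly convex. It is enough to solve it approximately, in the same sense as for admissibility, with $b$ halved in the definition of $\tau$.

## B Proofs and Auxiliary Results for Section 4

### B.1 Proof of Proposition 1

**Step 1: one policy serves two perturbations.** Let $t_x$ be the expected number of labels of $x$ under $r$. Put $\nu^\circ=\kappa^2t/\log(1/(4\delta))$. Its mass is as claimed because $\delta\le1/8$.

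Fix $f\in\mathcal R$ with $\sum_x\nu^\circ_xf(x)^2\le1$. Both rewards $r_\pm=r\pm\kappa f$ lie in $(1+\kappa)\mathcal R$. Let $E_\pm$ be the event that the output is not $\varepsilon'$-optimal for $r_\pm$, so that $\Pr_{r_\pm}(E_\pm)\le\delta$. The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) gives
$$\mathrm{kl}\big(\Pr\nolimits_r(E_\pm),\Pr\nolimits_{r_\pm}(E_\pm)\big)\le\tfrac12\sum_xt_x\kappa^2f(x)^2\le\tfrac12\log\tfrac1{4\delta}<\mathrm{kl}(\tfrac12,\delta),$$
where $\mathrm{kl}$ is the Bernoulli divergence. Hence $\Pr_r(E_\pm)<1/2$, and some policy is $\varepsilon'$-optimal for both $r_+$ and $r_-$.

**Step 2: comparing occupancies.** Let $\hat\mu$ be that policy's occupancy from $\xi$. For $\mu\in\mathcal O_\xi$, both inequalities $\langle\mu-\hat\mu,r\pm\kappa f\rangle\le\varepsilon'$ hold. Therefore
$$\kappa|\langle\mu-\hat\mu,f\rangle|\le\langle\hat\mu-\mu,r\rangle+\varepsilon'\le D(\mu)+\varepsilon'.$$
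Add the same inequality for $\psi^\star(\xi)$ and take the supremum over $f$. This proves (3). Taking $\mu=\psi^\star(s,a)$ gives (4). ∎

### B.2 Proof of Proposition 2

Only $\Phi^\top\Psi$ enters $F$, and it can be any map $\mathcal S\to\mathbb R^d$. In this subsection and the next, we therefore take $\Psi$ to be $\mathbb R^d$-valued and replace $e_z$ by $\phi(z)$ in $\ell_\Psi$.

**Step 1: convexity.** Let $\nu=t_1\nu_1+t_2\nu_2$ with $t_i>0$ and $t_1+t_2=1$. Since $\Lambda_\nu=t_1\Lambda_{\nu_1}+t_2\Lambda_{\nu_2}$, we can choose coordinates in which $\Lambda_\nu=I$ and both $\Lambda_{\nu_i}$ are diagonal. Convexity of $a\mapsto a^{-1/2}$ gives
$$W:=t_1\Lambda_{\nu_1}^{-1/2}+t_2\Lambda_{\nu_2}^{-1/2}\succeq I.$$
The matrices $U_i=t_iW^{-1}\Lambda_{\nu_i}^{-1/2}$ satisfy $U_1+U_2=I$ and $\|U_iv\|_2\le t_i\|v\|_{\Lambda_{\nu_i}^{-1}}$.

Given $\Psi_1$ and $\Psi_2$, set $\Psi=U_1\Psi_1+U_2\Psi_2$. Then $\ell_\Psi=U_1\ell_{\Psi_1}+U_2\ell_{\Psi_2}$, so for every $z$,
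$$\|\ell_\Psi(z)\|_{\Lambda_\nu^{-1}}\le t_1\|\ell_{\Psi_1}(z)\|_{\Lambda_{\nu_1}^{-1}}+t_2\|\ell_{\Psi_2}(z)\|_{\Lambda_{\nu_2}^{-1}}.$$
Thus $F$ is convex.

**Step 2: evaluation.** By linear programming duality for MDPs, $F(\nu)+g/80$ is the infimum of $\max_{\xi\in\Xi}\langle\xi,V\rangle$ over $(\Psi,V)$ subject to
$$V(s)\ge\|\ell_\Psi(s,a)\|_{\Lambda_\nu^{-1}}-\hat\Delta(s,a)/80+\gamma\sum_{s'}p(s'\mid s,a)V(s').$$
This is a second-order cone program. After unreachable states are discarded, each pair has occupancy at least $2^{-\mathrm{poly}}$ under some $\mu\in\mathcal O$. A bound on the objective therefore bounds $\ell_\Psi$, and by (5) also $\Psi$, by numbers of polynomial bit length. So the program can be solved to any precision in polynomial time.

**Step 3: minimization.** For $T=1,2,4,\dots$, minimize $F$ to accuracy $g/1000$ over
$$\{\nu:\ \|\nu\|_1\le T,\ \nu_x\ge T/(2|\mathcal X|)\text{ for all }x\}.$$
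This takes polynomial time by the ellipsoid method with an evaluation oracle (Grötschel et al., 1988). Stop at the first pair with nonpositive objective. By (2) it satisfies (6), since $\sqrt2/80<1/48$.

If $T>2\tau$, the search region contains a point dominating an allocation that is feasible with denominator $96$. At that point $F\le g/96-g/80=-g/480$. So the search stops with $T\le1+4\tau$. ∎

### B.3 A Surrogate for a Single Start Distribution

**Lemma 1.** Let $\|\cdot\|$ be a Euclidean norm on $\mathbb R^d$ and let $e>0$. Suppose $\|\Phi^\top(\mu-\psi^\star(\eta))\|\le D(\mu)+e$ for all $\mu\in\mathcal O_\eta$. Then some $\Psi$ satisfies
$$\sum_z\mu(z)\|\ell_\Psi(z)\|\le C\sqrt{d\log(2|\mathcal Z|)}\,(D(\mu)+e)\qquad\text{for all }\mu\in\mathcal O_\eta.$$

*Proof.* Change coordinates so that the norm is standard. The left side is convex in $\Psi$, both sides are affine in $\mu$, and $\mathcal O_\eta$ is compact. By the minimax theorem it suffices to bound the infimum over $\Psi$ for each fixed $\mu$. Since $e>0$, doubling $C$ covers the case where the outer infimum is not attained.

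By duality, this infimum equals the maximum of $\sum_z\langle Q(z),\phi(z)\rangle$ over maps $Q:\mathcal Z\to\mathbb R^d$ such that $\|Q(z)\|\le\mu(z)$ and each coordinate of $Q$ solves the flow equations with $\xi=0$.

Fix such a $Q$ and a standard Gaussian vector $G$. Put $y(z)=\langle Q(z),G\rangle$ and $M=\max_{\mu(z)>0}|y(z)|/\mu(z)$. If $M>0$, both $\mu\pm y/M$ lie in $\mathcal O_\eta$, and their values of $D$ average to $D(\mu)$. The hypothesis and the triangle inequality give $\|\Phi^\top y\|\le M(D(\mu)+e)$, which also holds when $M=0$. Hence
$$\sum_z\langle Q(z),\phi(z)\rangle=\mathbb E\langle G,\Phi^\top y\rangle\le(D(\mu)+e)\sqrt{d\,\mathbb EM^2}.$$
Finally, $\mathbb EM^2\le C\log(2|\mathcal Z|)$, because each $y(z)/\mu(z)$ is a centered Gaussian of variance at most one. ∎

### B.4 Proofs of Theorem 1 and Corollary 1

**Step 1: estimation in one phase.** Condition on the past. Write $u(z)=\sigma_\nu(\ell_\Psi(z))$, or $u(z)=b(z)$ in case (b), and let $\hat D(\mu)=\langle\mu,\hat\Delta\rangle$. In every case, $\langle\mu,u\rangle\le(\hat D(\mu)+g)/48$ on $\mathcal O$.

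Where $\nu_x>0$, the entries $Y_x$ are independent, with mean $r(x)$ and variance at most $2/\nu_x$. So $\langle w_z,Y\rangle$ estimates $r_\Psi(z)$ with bias at most $u(z)$ and variance at most $2u(z)^2$. By Chebyshev's inequality, its error exceeds $4u(z)$ with probability at most $2/9$. By Hoeffding's inequality, the median satisfies
$$|\hat r(z)-r_\Psi(z)|\le4u(z)\tag{8}$$
except with probability $e^{-L/7}$.

A sum of independent Bernoulli variables with mean $m$ exceeds $2m+L$ with probability at most $e^{-L}$. So, except with that probability, the phase uses at most $L(2\|\nu\|_1+1)$ labels. Over all phases, the failure probability is at most $2K|\mathcal Z|e^{-L/7}\le\delta$. Assume from now on that no failure occurs.

**Step 2: the invariant.** We show by induction that
$$\hat D\le2D+g\quad\text{and}\quad D\le2\hat D+g\qquad\text{on }\mathcal O.\tag{9}$$
This holds initially because $D\le2H$. In a phase, let $E(\mu)=\langle\mu,\hat r-r_\Psi\rangle$. By (8) and (9),
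$$|E(\mu)|\le(\hat D(\mu)+g)/12\le(D(\mu)+g)/6.$$
By (1) and (5), the updated estimate on $\mathcal O_\xi$ is
$$\hat D^+(\mu)=D(\mu)-E(\mu)+\max_{\mu'\in\mathcal O_\xi}\big[E(\mu')-D(\mu')\big].$$
The maximum lies in $[-g/6,g/6]$, so $|\hat D^+-D|\le D/6+g/3$. This implies (9) for $\hat D^+$ and $g/2$.

The final policy has $\hat D=0$, so it loses at most $2H2^{-K}\le\varepsilon$. Note also that every phase starts with $g>\varepsilon$.

**Step 3: every phase has a cheap feasible design.** Take $\nu^\circ$ from Proposition 1.

*Case (a).* Choose $\Psi=\psi^\star$. By (4), (1) and (9),
$$\sum_z\mu(z)\sigma_{\nu^\circ}(\ell_\Psi(z))\le\frac{D(\mu)+2H\varepsilon'}\kappa\le\frac{D(\mu)+\varepsilon}{192}\le\frac{\hat D(\mu)+g}{96}.$$
Thus $\tau\le\|\nu^\circ\|_1$.

*Case (b).* Apply (9) to the policy that takes $a$ in $s$ and afterwards takes actions with $\hat\Delta=0$. This gives $\Delta(s,a)\le2\hat\Delta(s,a)+g$. By (4), $\sigma_{\nu^\circ}(\ell_{\psi^\star}(z))\le b(z)/2$. So $\nu^\circ$, $\psi^\star$ and their weights satisfy (7) with $b$ halved, and $\tau\le\|\nu^\circ\|_1$. This margin also lets the ellipsoid method find a suitable solution of (7) in polynomial time.

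*Case (c).* Add total mass one to $\nu^\circ$ uniformly, so that $\Lambda_{\nu^\circ}$ is invertible. By (2) and (3), Lemma 1 applies to the norm $\kappa\|\cdot\|_{\Lambda_{\nu^\circ}^{-1}}$ with $e=2\varepsilon'+\varepsilon$. By (2) and the choice of $\kappa$, it yields $\Psi$ with
$$\sum_z\mu(z)\sigma_{\nu^\circ}(\ell_\Psi(z))\le(D(\mu)+\varepsilon)/192.$$
Conclude as in case (a).

In all cases $\tau\le1+3\kappa^2B/\log(1/\delta)$. Each of the $K$ phases can therefore be carried out, and uses at most $L(3+8\tau)$ labels. Proposition 2 gives the running time for linear models. ∎

**Proof of Corollary 1.** Under $\hat p$, the competitor is $(\varepsilon'',\delta)$-correct on $(1+\kappa)\mathcal R$, where $\varepsilon''=\varepsilon'+2(1+\kappa)\Gamma_{\rm off}$. The assumptions give
$$384(1+H\varepsilon''/\varepsilon)\le\kappa/2+(1+\kappa)/4\le\kappa.$$
Apply Theorem 1(a) to $\hat p$. Transferring the output to $p$ costs at most $2\Gamma_{\rm off}$. ∎

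## C Proofs for Section 5

### C.1 Proof of Theorem 2

There are two actions, and the next state is always uniform. Rewards are $r(s,0)=0$ and $r(s,1)=\theta_s$, and every pair may be labeled. The family is $\theta=\beta\chi$ for $\chi\in\{\pm1\}^n$, with $\beta=8\varepsilon/H$. Suppose a policy has one-step regret $\rho(s)$ in state $s$, with average $\bar\rho$. Then it loses $\rho(s)+(H-1)\bar\rho$ from $s$, and $H\bar\rho$ from the uniform start.

**Step 1: finding the policy is expensive.** Truncate the strategy at $T$ labels. An $\varepsilon$-optimal policy takes the wrong action with average probability at most $1/8$. So the expected average error probability is at most $1/4$.

Let $T_s$ count the labels at $s$. By Pinsker's inequality, flipping $\chi_s$ changes the law of the run by at most $\beta\sqrt{\mathbb E_\chi T_s}$ in total variation. Average the two-point testing bound over $s$ and $\chi$, and apply Jensen's inequality. This gives
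$$\tfrac14\ge\tfrac12\big(1-\beta\sqrt{T/n}\big),$$
so $T\ge n/(4\beta^2)=nH^2/(256\varepsilon^2)$.

**Step 2: a competitor that checks.** The competitor for $\chi$ proposes action $1$ exactly where $\chi_s=1$. Under a general $\theta$, this has regret $\rho(s)=(-\chi_s\theta_s)_+$.

To *test $s$ at level $u$*, it averages $\lceil8u^{-2}\log(2/\delta_0)\rceil$ labels into $\hat\theta_s$, and passes if $\chi_s\hat\theta_s\ge-u/2$. Except with probability $\delta_0$, the test passes when $\rho(s)=0$ and fails when $\rho(s)>u$.

Let $u_0=\varepsilon'/(4H)$. Let $u_1=\varepsilon'/2$ in parts 1 and 3, and $u_1=1$ in part 2. Put $J=\lceil\log_2(u_1/u_0)\rceil$. The competitor proceeds as follows.

- In parts 1 and 2, it tests every state at level $u_1$. In part 3, $\rho\le u_1$ holds by assumption.
- For $j=0,\dots,J-1$, it tests $\lceil2^jJ\log(1/\delta_0)\rceil$ independent uniform states at level $2^ju_0$.
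- If all tests pass, it returns the proposal. Otherwise it estimates every $\theta_s$ within $\varepsilon'/H$, with total failure probability $\delta/2$, and acts greedily.

**Step 3: correctness and cost.** Suppose more than a fraction $1/(2^jJ)$ of the states have $\rho>2^ju_0$. Then the sample at level $j$ misses all of them with probability at most $\delta_0$. So, outside the failure events, passing all tests implies $\rho\le u_1$ and
$$\bar\rho\le u_0+\sum_{j<J}2^ju_0\cdot\frac1{2^jJ}=\frac{\varepsilon'}{2H}.$$
The proposal is then $\varepsilon'$-optimal for the relevant objective.

Take $\delta_0$ to be a sufficiently high fixed power of $\delta\min\{\varepsilon',1\}/(nH)$. Then the total failure probability is at most $\delta$, and the fallback adds $O(1)$ to the expected cost on $\beta\chi$. The sampled tests cost $\widetilde O(u_0^{-2}+u_1/u_0)$. Testing every state costs $\widetilde O(n/u_1^2)$. These give the three bounds. ∎

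### C.2 Proof of Theorem 3

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). For each $\zeta>0$, there is a finite alphabet $\Sigma$ and a polynomial-time map from formulas to left-regular bipartite graphs with a map $\pi_{vu}:\Sigma\to\Sigma$ on each edge $(v,u)$. If the formula is satisfiable, some assignment $c$ has $\pi_{vu}(c_v)=c_u$ on every edge. Otherwise, every assignment satisfies at most a fraction $\zeta$ of the edges. Take $\zeta=H^{-2}$.

**Step 1: one component per formula.** The states are the left vertices $v$ and the *outcomes* $(u,\omega)$, where $u$ is a right vertex and $\omega\in\{\pm1\}^\Sigma$. Actions are pairs $(c,\chi)\in\Sigma\times\{\pm1\}$. From $v$, the process picks a uniform neighbor $u$, and then picks $\omega$ with probability $2^{-|\Sigma|}(1+\chi\omega_{\pi_{vu}(c)})$. From an outcome it moves to a uniform left vertex.

Suppose the formula is unsatisfiable, and fix a deterministic policy $(c_v,\chi_v)$. From a uniform $v$, the outcome has density $1+\mathbb E[\chi_v\omega_{\pi_{vu}(c_v)}\mid u]$, where the expectation is over $v$, relative to a policy-independent law. The squared $L_2$ distance of this density from $1$ is at most
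$$\mathbb E_u\sum_c\Pr(\pi_{vu}(c_v)=c\mid u)^2\le\mathbb E_u\max_c\Pr(\pi_{vu}(c_v)=c\mid u)\le\zeta.$$
Only the first decision can occur at a non-uniform vertex. So in this component every deterministic policy loses at most $2+2H\sqrt\zeta=4$, for every reward in $\mathcal R$.

Suppose instead that $c$ satisfies all edges. Let $f(u,\omega)=\omega_{c_u}$, and let $f=0$ elsewhere. From a left vertex, both $f$ and $-f$ have optimal value $\gamma/(1-\gamma^2)\ge H/3$. A policy's values for $f$ and $-f$ sum to zero, so no policy is $H/4$-optimal for both.

**Step 2: the selection reveals the satisfiable formula.** Take $m$ formulas, exactly one of which is satisfiable. Form the disjoint union of their components, each with at most $M$ states. Let $m$ be the least even integer above $(CH^2M^2)^{1/\alpha}$. The number of states satisfies $m\le n\le mM$.

Label each state of the satisfiable component $O(H^2\log M)$ times, estimating all its rewards within $1/H$ with probability at least $9/10$. Plan in that component and act arbitrarily elsewhere. This is $(4,1/10)$-correct and uses at most $n^\alpha$ labels, so the hypothesized guarantee applies.

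Run the hypothesized strategy on the zero reward. Runs that never label the satisfiable component have the same law under $0$, $f$ and $-f$, and each of them fails for $f$ or for $-f$. Their total probability is thus at most $1/5$.

Repeat the run polynomially many times, and keep the components labeled in at least half of the runs. At most $2n^{1-\alpha}\le m/2$ are kept. The satisfiable one is among them, except with exponentially small probability.

**Step 3: solving SAT.** We use a self-reduction in the style of Selman (1979). Given a formula with a unique satisfying assignment, maintain at most $m/2$ distinct prefixes that include the correct one. Extend each by both values of the next variable, pad the list to $m$ with unsatisfiable formulas, and prune by Step 2. This finds the assignment in randomized polynomial time. By Valiant and Vazirani (1986), such an algorithm implies $\mathrm{NP}=\mathrm{RP}$. ∎

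## D Limitations

The comparison assumes Gaussian label noise and repeatable labels. It does not cover exact labels or a limit of one label per transition. The MDP is finite, and Corollary 1 requires a uniformly accurate transition model. For nonlinear reward models, polynomial time is proved only in case (b). This matches case (a) up to constants at equal accuracy, but leaves open whether the logarithmic ratio can be attained efficiently. We have not optimized constants or evaluated SHAPE experimentally.
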